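\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Short Proofs of Source-Channel Separation Theorems for
Distortion-Perception Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finite-alphabet memoryless sources and channels with unlimited common
randomness, Tian, Chen, and Narayanan showed that source-channel separation is
optimal under any block-level perception measure that is sub-decomposable and
suitably continuous in total variation. We give a short proof that quotes
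neither the strong functional representation lemma nor any coding theorem. The
converse is a single cross-entropy estimate for finitely many exponential random
variables. For achievability, the channel decoder samples from its posterior,
which preserves the reconstruction distribution exactly and makes the continuity
assumption unnecessary. The same two arguments, with Carath\'eodory's theorem,
give separation for any per-symbol perception measure, with either common or
private randomness.
\end{abstract}

\section{Introduction}

Under an additive distortion measure, nothing is lost asymptotically by
compressing a memoryless source first and then protecting the description
against channel noise \cite{shannon}. A perception constraint \cite{blau19} also
restricts the distribution of the reconstruction. When it is imposed on the
whole block, a single-letter description of the optimal tradeoff may not be
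available, and the classical proof of separation does not apply.

Tian, Chen, and Narayanan \cite{tcn} proved that separation remains optimal
under such a strong-sense constraint, provided that common randomness is
available and the perception measure is sub-decomposable and continuous in total
variation. They also treated the weak-sense, or per-symbol, constraint. The case
of a prescribed i.i.d.\ reconstruction is due to Qu \emph{et al.} \cite{qu}. The
purpose of this note is to prove all three theorems of \cite{tcn} from two
lemmas, each with a proof of a few lines.

The converse in \cite{tcn}, like the coding theorem in \cite{theis}, rests on
the strong functional representation lemma \cite{sfrl}. The usual proofs of that
lemma and its precursor select an index from an infinite random list, bound its
expected logarithm, and convert this into a bound on entropy
\cite{harsha,sfrl,pml}; see \cite{yehudayoff} for a recent account of the first
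two steps. Li \cite{li26} and Flamich \emph{et al.} \cite{flamich} instead use
Poisson process identities to reach a differential entropy, which a second
argument compares with mutual information. The reverse Shannon theorem
\cite{bsst} offers another route, through the method of types. Separation needs
only an $o(n)$ redundancy for blocks of $n$ symbols from a finite alphabet. We
obtain it in one step, by choosing a coding distribution whose cross entropy
displays the mutual information directly (Lemma~\ref{lem:sim}). No point
process, index, type class, or intermediate information measure is involved.

The achievability proof in \cite{tcn} establishes convexity of the regions in
order to reach the boundary, combines a variable-length code with the channel
coding theorem, and then controls the effect of overflow and channel errors on
the perception. We let the channel decoder sample from its posterior
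(Lemma~\ref{lem:send}). Errors then have no effect on the perception, so the
continuity assumption can be dropped. A single padding step handles both the
boundary rate and arbitrary blocklengths.

The underlying constructions are known. The sampler in Lemma~\ref{lem:sim} is
the exponential race, or Gumbel-max trick \cite{maddison}, which was used for
functional representation in \cite{sfrl}. Flamich \emph{et al.}\
\cite[Thm.~5]{flamich} also build a coding distribution from the common
randomness and apply Jensen's inequality to its normalizer, and theirs is the
closest earlier argument. Power-law weights occur in the maximum-entropy steps
of \cite{sfrl,li26}. The decoder in Lemma~\ref{lem:send} is the stochastic
likelihood decoder \cite{yassaee,merhav}, and its error analysis is a variant of
that in \cite{yassaee}. Posterior sampling is a familiar way to obtain perfect
realism \cite{blau18}. The contributions here are the particular weight in
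Lemma~\ref{lem:sim}, which removes the intermediate steps, and the use of the
likelihood decoder to carry the output distribution of an arbitrary source code
across the channel unchanged.

Section~\ref{sec:prelim} recalls the setting. Sections~\ref{sec:strong}
and~\ref{sec:weak} state the strong-sense and weak-sense results,
Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} is a
summary.

\section{Preliminaries and Problem Definitions}
\label{sec:prelim}

\subsection{Notation and Assumptions}

The setting is that of \cite{tcn}. Logarithms are natural. The source is i.i.d.\
with law $P_S$ on a finite set $\cS$. The memoryless channel $P_{Y|X}$ has
finite alphabets and capacity $C=\max_{P_X}I(X;Y)$, and may be used $\kappa$
times per source symbol. The distortion measure $\delta:\cS^2\to[0,\infty)$ has
maximum $D_{\max}$. For each $n$, the perception measure $d_n$ assigns a value
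in $[0,\infty]$ to each pair of distributions on $\cS^n$, with $d_n(Q,Q)=0$. The
following conditions are in force only where stated.

\begin{assumption}[Sub-decomposability]\label{as:sub}
For any distributions $Q_i,Q_i'$ on $\cS^{n_i}$, $i=1,\ldots,k$, and
$n=\sum_i n_i$,
\[
d_n\big(\otimes_i Q_i,\otimes_i Q_i'\big)\le\sum_i d_{n_i}(Q_i,Q_i').
\]
\end{assumption}

\begin{assumption}[Continuity]\label{as:cont}
There is a constant $c_{\max}$ such that, for all $n,Q,Q'$,
\[
d_n(P_{S^n},Q')\le d_n(P_{S^n},Q)+nc_{\max}d_{TV}(Q,Q').
\]
\end{assumption}

\begin{assumption}[Convexity]\label{as:conv}
The map $Q\mapsto d_1(P_S,Q)$ is convex.
\end{assumption}

We use the inequalities of Jensen and Pinsker, the weak law of large numbers,
Carath\'eodory's theorem, and the textbook properties of entropy and mutual
information. The latter include $I(X^m;Y^m)\le mC$ and, for a memoryless source,
\begin{equation}\label{eq:super}
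\sum_{t=1}^n I(S_t;\hat S_t)\le I(S^n;\hat S^n).
\end{equation}

\subsection{Joint Coding Regions}

The \emph{distortion} and the strong-sense \emph{perception} of a reconstruction
$\hat S^n$ are, respectively,
\[
\frac1n\sum_{t=1}^n\E\,\delta(S_t,\hat S_t)
\qquad\text{and}\qquad
\frac1n d_n(P_{S^n},P_{\hat S^n}).
\]
A \emph{seed} is a random element of a Polish space, independent of the source
and the channel noise.

\begin{definition}
A joint code of length $n$ with seed $U$ sends $X^m=f(S^n,U)$, where
$m\le\kappa n$, and outputs $\hat S^n=g(Y^m,U)$. A pair $(D,P)$ is achievable if
joint codes with distortion at most $D$ and perception at most $P$ exist for all
large $n$. The region $\cJ$ is the closure of the set of achievable pairs.
\end{definition}

\subsection{Source Coding Regions}

\begin{definition}
A source code of length $n$ with seed $U$ forms a discrete description
$Z=f(S^n,U)$ and outputs $\hat S^n=g(Z,U)$. Its rate is $H(Z|U)/n$. A triple
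$(R,D,P)$ is achievable if source codes with rate, distortion, and perception at
most $R$, $D$, and $P$ exist for all large $n$. The region $\cG$ is the closure
of the set of achievable triples.
\end{definition}

\subsection{Separate Coding Regions and Variants}

The separate coding region is
\[
\cJ'=\{(D,P):(R,D,P)\in\cG\text{ for some }R\le\kappa C\}.
\]
A subscript $w$ on a region means that perception is measured in the weak sense,
by $\frac1n\sum_t d_1(P_S,P_{\hat S_t})$. A hat means that only private
randomness is allowed: the decoder keeps $U$, and the encoder uses an
independent seed in its place. In that case $H(Z|U)=H(Z)$.

\section{Separation under Strong-Sense Perception}
\label{sec:strong}

\subsection{With Common Randomness}

\begin{theorem}\label{thm:converse}
$\cJ\subseteq\cJ'$.
\end{theorem}

\begin{theorem}\label{thm:direct}
Under Assumption~\ref{as:sub}, $\cJ'\subseteq\cJ$, and likewise
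$\hat\cJ'\subseteq\hat\cJ$.
\end{theorem}

Hence $\cJ=\cJ'$ under Assumption~\ref{as:sub} alone. This contains
\cite[Thms.~1 and~2]{tcn}, where the second inclusion also requires
Assumption~\ref{as:cont}. Relative entropy, for example, is now covered. It is
additive over products, but for $|\cS|\ge2$ it violates the bound
$d_n(P_{S^n},\cdot)\le nc_{\max}$ that Assumption~\ref{as:cont} implies.

\subsection{Without Common Randomness}

The inclusion $\hat\cJ'\subseteq\hat\cJ$ can be strict, as shown by uncoded
transmission of a uniform binary source over a binary symmetric channel
\cite{qu}, \cite[Sec.~III-B]{tcn}. We neither use nor reprove that example.

\section{Separation under Weak-Sense Perception}
\label{sec:weak}

Let $\cJ_w^*$ be the set of pairs $(D,P)$ for which some test channel
$P_{\hat S|S}$ satisfies
\[
I(S;\hat S)\le\kappa C,\quad \E\,\delta(S,\hat S)\le D,\quad
d_1(P_S,P_{\hat S})\le P.
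\]

\begin{theorem}\label{thm:weak}
$\cJ_w=\cJ_w'=\hat\cJ_w'=\hat\cJ_w$. Under Assumption~\ref{as:cont} for $n=1$
and Assumption~\ref{as:conv}, these regions equal $\cJ_w^*$.
\end{theorem}

This contains \cite[Thm.~3]{tcn}, which imposes the two assumptions throughout
and is deduced there from the coding theorems of \cite{chen}.

\section{Proofs of the Theorems}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:converse}}

The winner of an exponential race tends to have an unusually small clock. A
decoder that sees the clocks should therefore favor the small ones, and
weighting by a power of the clock is enough.

\begin{lemma}\label{lem:sim}
Let $P_{AB}$ be a distribution on a finite set $\mathcal A\times\mathcal B$, and
let $A\sim P_A$. There are a random vector $U$ independent of $A$ and a function
$B$ of $(A,U)$ such that $(A,B)\sim P_{AB}$ and, for all $\tau\in(0,1]$,
\[
H(B|U)\le I(A;B)+\tau H(B|A)+\log(1/\tau).
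\]
\end{lemma}

\begin{proof}
Let $U=(U_b)_{b\in\mathcal B}$ be i.i.d.\ exponential variables of mean one. Let
$B$ attain the minimum
\[
M=\min_b\frac{U_b}{P_{B|A}(b|A)},
\]
where $u/0=\infty$. Given $A=a$, the ratios are independent exponentials whose
rates $P_{B|A}(b|a)$ sum to one. So $M$ is exponential of mean one, and $B=b$
with probability $P_{B|A}(b|a)$. Since $U_B=M\,P_{B|A}(B|A)$ and
$\E\log M\le\log\E M=0$,
\begin{equation}\label{eq:small}
\E\log U_B\le-H(B|A).
\end{equation}

Put $w_b=P_B(b)\,U_b^{\tau-1}$ and $W=\sum_b w_b$. Integration by parts and the
concavity of $u^\tau$ give
\[
\E W=\int_0^\infty u^{\tau-1}e^{-u}\,du
=\frac1\tau\int_0^\infty u^{\tau}e^{-u}\,du\le\frac1\tau .
\]
The probability vector $(w_b/W)_b$ is a function of $U$, and entropy is at most
cross entropy. Hence
\begin{align*}
H(B|U)&\le\E\log(W/w_B)\\
&=\E\log W+H(B)+(1-\tau)\,\E\log U_B\\
&\le\log(1/\tau)+H(B)-(1-\tau)H(B|A),
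\end{align*}
by Jensen's inequality and \eqref{eq:small}. All terms are finite, because
$\mathcal B$ is finite and $\E|\log U_b|<\infty$.
\end{proof}

Take $A=S^n$, $Z=B=\hat S^n$, and $\tau=1/n$, and note that
$H(B|A)\le n\log|\cS|$. Thus every $P_{\hat S^n|S^n}$ is realized exactly by a
source code of rate at most
\begin{equation}\label{eq:rate}
\frac1n I(S^n;\hat S^n)+\frac{\log(n|\cS|)}{n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
In a joint code, $U$ is independent of $S^n$, and
$(S^n,U)\leftrightarrow X^m\leftrightarrow Y^m$ is a Markov chain. Therefore
\begin{equation}\label{eq:dpi}
I(S^n;\hat S^n)\le I(S^n;Y^m|U)\le I(X^m;Y^m)\le n\kappa C.
\end{equation}
By \eqref{eq:rate}, a source code of rate at most $\kappa C+o(1)$ produces the
same law of $(S^n,\hat S^n)$, and so the same distortion and perception. As
$\cG$ is closed, $(\kappa C,D,P)\in\cG$ for every achievable pair $(D,P)$, and
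then for every $(D,P)\in\cJ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:direct}}

\begin{lemma}\label{lem:send}
Let $(Z_i,U_i)$ be i.i.d.\ copies of $(Z,U)$, where $Z$ is discrete and
$H(Z|U)<\rho C$. For each $k$, one can encode $Z^k$ into
$m=\lfloor\rho k\rfloor$ channel inputs, without access to $U^k$, so that a
randomized decoder observing $(Y^m,U^k)$ produces $\hat Z^k$ with the following
properties:
\begin{enumerate}
\item[(i)] $(\hat Z^k,U^k)$ has exactly the law of $(Z^k,U^k)$;
\item[(ii)] $\Pr(\hat Z^k\ne Z^k)\to0$ as $k\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_X$ attain $C$, with output law $P_Y$. Give each $z^k$ an independent
codeword $X^m(z^k)\sim P_X^{\otimes m}$, and send $X^m(Z^k)$. The decoder
outputs $z^k$ with probability proportional to
\[
v(z^k)=\prod_{i=1}^kP_{Z|U}(z_i|U_i)
\prod_{j=1}^m\frac{P_{Y|X}(Y_j|X_j(z^k))}{P_Y(Y_j)}.
\]
For every fixed codebook, this is the posterior law of $Z^k$ given $(Y^m,U^k)$.
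So (i) holds for every codebook.

Now average over codebooks. Given $Z^k$, $U^k$, $X^m(Z^k)$, and $Y^m$, each
unsent codeword still has law $P_X^{\otimes m}$, so its weight $v(z^k)$ has mean
$\prod_iP_{Z|U}(z_i|U_i)$. These means sum to at most one, whence
\[
\Pr(\hat Z^k\ne Z^k)\le\E\min\{1,1/v(Z^k)\}.
\]
By the weak law of large numbers, $\frac1k\log v(Z^k)$ converges in probability
to $\rho C-H(Z|U)>0$, so the bound tends to zero. For each $k$, fix a codebook
that is no worse than the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Let $(R,D,P)\in\cG$ with $R\le\kappa C$, and fix $\epsilon\in(0,1)$. Suppose
first that $\kappa C>0$. Then there is a source code $(f,g)$, of some length
$n$, with rate less than $\kappa C/(1-\epsilon)$, distortion at most
$D+\epsilon$, and perception at most $P+\epsilon$.

Given $N$ source symbols, apply $f$ with independent seeds to the first
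$k=\lfloor(1-\epsilon)N/n\rfloor$ blocks of length $n$. Send the descriptions by
Lemma~\ref{lem:send} with $\rho=n\kappa/(1-\epsilon)$, which takes at most
$\kappa N$ channel uses. The decoder outputs
$g(\hat Z_1,U_1),\ldots,g(\hat Z_k,U_k)$, followed by $N-kn$ fresh samples from
$P_S$. Its additional randomness is included in its seed.

By (i), the output law is exactly
$P_{\hat S^n}^{\otimes k}\otimes P_S^{\otimes(N-kn)}$. By
Assumption~\ref{as:sub}, the perception is at most $P+\epsilon$. The distortion
is at most
\[
D+\epsilon+D_{\max}\Big(\Pr(\hat Z^k\ne Z^k)+\frac{N-kn}{N}\Big),
\]
which by (ii) is at most $D+\epsilon+2\epsilon D_{\max}$ for all large $N$.
Letting $\epsilon\to0$ gives $(D,P)\in\cJ$.

In the degenerate case $\kappa C=0$, choose the source code with rate at most
$\epsilon$ instead. Then $I(S^n;\hat S^n)\le I(S^n;Z|U)\le n\epsilon$. By
\eqref{eq:super} and the inequalities of Pinsker and Jensen, replacing
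$\hat S^n$ by an independent copy adds at most $D_{\max}\sqrt{\epsilon/2}$ to
the distortion. The decoder generates $k$ such copies by itself and pads as
before. The output law is unchanged, and again $(D,P)\in\cJ$.

Neither construction shares any randomness beyond what the source code shares.
The same proof therefore gives $\hat\cJ'\subseteq\hat\cJ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

The remaining step is to shrink the seed until it costs no rate.
Carath\'eodory's theorem is used to shrink a seed in \cite{sfrl}, and a seed of
sublinear entropy is eliminated in \cite{chen}.

\begin{proof}
The weak-sense constraint is the strong-sense constraint for the measure that
sums $d_1$ over the $n$ pairs of marginals. This measure satisfies
Assumption~\ref{as:sub}. Private randomness is a special case of common
randomness, so Theorems~\ref{thm:converse} and~\ref{thm:direct} give
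\[
\hat\cJ_w'\subseteq\hat\cJ_w\subseteq\cJ_w\subseteq\cJ_w'.
\]
For equality it suffices to show that $\cG_w\subseteq\hat\cG_w$.

Take a source code of rate at most $R$, so that $H(\hat S^n|U)\le nR$. Each seed
value $u$ selects one of the finitely many maps $\cS^n\to\cS^n$, and this map
determines the vector
\[
\Big(H(\hat S^n|U=u),\ \big(P_{S_t\hat S_t|U=u}\big)_{t=1}^n\Big)
\in\mathbb R^{n|\cS|^2+1}.
\]
By Carath\'eodory's theorem, some seed with at most $L=n|\cS|^2+2$ values gives
this vector the same mean. It preserves $H(\hat S^n|U)$, the distortion, and the
weak-sense perception. Let the encoder draw this seed privately and use
$Z=\hat S^n$ as the description. Then $H(Z)\le nR+\log L=nR+o(n)$, which proves
$\cG_w\subseteq\hat\cG_w$.

Applying \eqref{eq:rate} to a memoryless test channel shows that
$\cJ_w^*\subseteq\cJ_w'$. Conversely, take a joint code with distortion at most
$D$ and weak-sense perception at most $P$, and put
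$P_{\hat S|S}=\frac1n\sum_tP_{\hat S_t|S_t}$. Convexity of mutual information in
the test channel, \eqref{eq:super}, and \eqref{eq:dpi} give
$I(S;\hat S)\le\kappa C$. Linearity gives $\E\,\delta(S,\hat S)\le D$, and
Assumption~\ref{as:conv} gives $d_1(P_S,P_{\hat S})\le P$. Thus every achievable
pair lies in $\cJ_w^*$. This set is closed, since test channels form a compact
set and the three constrained quantities are continuous, the last by
Assumption~\ref{as:cont} for $n=1$. Hence $\cJ_w\subseteq\cJ_w^*$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For finite-alphabet memoryless sources and channels with common randomness, an
exponential race turns a joint code into a source code, and posterior sampling
carries copies of a source code across the channel. Both operations preserve the
reconstruction distribution exactly. Strong-sense separation therefore uses the
perception measure only when independent blocks are concatenated, and
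sub-decomposability suffices. In the weak sense, a seed with $O(n)$ values is
enough, so private randomness serves equally well.

\begin{thebibliography}{99}

\bibitem{shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst.
Tech. J.}, vol.~27, no.~3, pp. 379--423, 1948.

\bibitem{blau19}
Y.~Blau and T.~Michaeli, ``Rethinking lossy compression: The
rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019, pp. 675--685.

\bibitem{tcn}
C.~Tian, J.~Chen, and K.~Narayanan, ``Source-channel separation theorems for
distortion perception coding,'' arXiv:2501.17706, 2025.

\bibitem{qu}
X.~Qu, R.~Li, J.~Chen, L.~Yu, and X.~Wang, ``Channel-aware optimal transport: A
theoretical framework for generative communication,'' arXiv:2412.19025, 2024.

\bibitem{theis}
L.~Theis and A.~B. Wagner, ``A coding theorem for the
rate-distortion-perception function,'' in \emph{ICLR Neural Compression
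Workshop}, 2021.

\bibitem{sfrl}
C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and
applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64,
no.~11, pp. 6967--6978, 2018.

\bibitem{harsha}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication
complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1,
pp. 438--449, 2010.

\bibitem{pml}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via
the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5,
pp. 2624--2651, 2021.

\bibitem{yehudayoff}
A.~Yehudayoff, ``A note on shifting distributions via Poisson races,''
arXiv:2608.26996, 2026.

\bibitem{li26}
C.~T. Li, ``The optimal constant for one-shot channel simulation and strong
functional representation lemma,'' arXiv:2611.13397, 2026.

\bibitem{flamich}
G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information,
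optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.

\bibitem{bsst}
C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal,
``Entanglement-assisted capacity of a quantum channel and the reverse Shannon
theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~10, pp. 2637--2655,
2002.

\bibitem{maddison}
C.~J. Maddison, ``A Poisson process model for Monte Carlo,'' in
\emph{Perturbations, Optimization, and Statistics}. MIT Press, 2016,
pp. 193--232.

\bibitem{yassaee}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot
achievability results in network information theory,'' arXiv:1303.0696, 2013.

\bibitem{merhav}
N.~Merhav, ``The generalized stochastic likelihood decoder: Random coding and
expurgated bounds,'' arXiv:1512.01780, 2015.

\bibitem{blau18}
Y.~Blau and T.~Michaeli, ``The perception-distortion tradeoff,'' in
\emph{Proc. CVPR}, 2018, pp. 6228--6237.

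\bibitem{chen}
J.~Chen, L.~Yu, J.~Wang, W.~Shi, Y.~Ge, and W.~Tong, ``On the
rate-distortion-perception function,'' \emph{IEEE J. Sel. Areas Inf. Theory},
vol.~3, no.~4, pp. 664--673, 2022.

\end{thebibliography}
\end{document}
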